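\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Den}{\mathcal{D}}
\newcommand{\uls}{u^{\mathrm{LS}}}

\begin{document}

\begin{frontmatter}

\title{Plug-and-Play with bounded gradient-based denoisers:\\ a pixelwise oracle inequality for the fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plug-and-Play schemes with a geometrically increasing penalty are known to converge for bounded denoisers, but the proof says nothing about the quality of the limit. We bound the error of this limit for Half-Quadratic Splitting with denoisers acting on the image gradient or on higher differences. We assume a periodic grid, white Gaussian noise and an elliptic, translation-invariant operator of finite order, such as a fixed invertible blur or a periodic model of tomography. The denoisers must be bounded pixelwise, with an explicit strength, but need not be continuous, nonexpansive or proximal. For planar images, and in higher dimension under a condition on the order, the error at every pixel is within logarithmic factors of the best trade-off between bias and noise over all windows. If the denoisers also suppress differences below the noise level, $O(\log n)$ iterations on $n$ pixels attain the minimax rates, up to logarithms, for bounded planar images of bounded variation and for H\"older images of smoothness up to the order of the differences. Outside a critical case, the H\"older rates are optimal up to a constant. We also prove that, in denoising, local image-domain denoisers need polynomially many iterations for the same accuracy, and that in the tomographic model Total Variation regularization with a fixed weight misses the pixelwise bound by a power of $n$.
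\end{abstract}

\begin{keyword}
Plug-and-Play, Half-Quadratic Splitting, gradient-domain denoisers, oracle inequality, minimax rates
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A Computed Tomography (CT) image typically contains large homogeneous regions next to thin structures. The former call for averaging over many pixels and the latter tolerate almost none, so a good restoration method has to work at a different resolution at each point. We study this task in the linear model
\begin{equation}\label{eq:model}
v=Au+e,\qquad e\sim\mathcal N(0,\sigma^2I),
\end{equation}
where $u$ is the unknown image, $A$ is the forward operator and $v$ is the measurement.

Plug-and-Play (PnP) methods \cite{venkat} estimate $u$ by alternating a least-squares step with a denoiser. In the Half-Quadratic Splitting (HQS) form \cite{geman,wang}, the two steps are coupled by a penalty $\rho_k$. In practice the penalty is increased geometrically while the denoiser is weakened, both for Convolutional Neural Network (CNN) denoisers \cite{zhang} and for thresholding of the gradient \cite{xu}.

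Most of the theory concerns the convergence of the iterates. It is available for denoisers with a contractive residual \cite{ryu} or a gradient structure \cite{hurault22}, and decreasing noise levels are treated in \cite{hurault26}. Error bounds are known under Lipschitz and restricted eigenvalue conditions \cite{liu}, and for minimum mean squared error and neural denoisers \cite{wolf}. Convergence as the noise vanishes is proved in \cite{ebner}. A different approach, due to Chan, Wang and Elgendy \cite{chan}, only requires the denoiser to be \emph{bounded}, that is, to move its input by an amount proportional to its strength. A fast-growing penalty then makes the steps summable. This argument is very general, but it does not tell where the iterates stop.

\subsection*{Motivation and contributions of the paper}

Cascarano, Loli Piccolomini, Morotti and Sebastiani \cite{source} moved the denoisers of HQS to the gradient domain and combined a CNN with Total Variation (TV) \cite{rof}. They used $\rho_k=k(1+\epsilon)^k$ and proved a convergence theorem for bounded denoisers. As they point out, the limit need not minimize a regularized objective, and their evidence for its accuracy is experimental. They also leave open which linear feature extractor should be used. Gradient-domain denoisers were tested further in \cite{chandler}.

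We prove that this limit is accurate, under the assumptions of Section~\ref{sec:method}. The reason is specific to differential feature extractors, for which the penalty defines a length scale. A geometric schedule sweeps through all scales, from one pixel to the whole image. A pixel is averaged over larger and larger windows until an edge is met, and the later steps are too small to spoil its value. Our results are the following.
\begin{itemize}
\item For all pixelwise bounded denoisers of the right strength, the limit satisfies an oracle inequality at every pixel (Theorem~\ref{thm:main}). The bias term is the local distance from $u$ to the images that the denoisers recognize.
\item If the denoisers recognize flat images, one schedule is minimax up to logarithms over H\"older classes of limited smoothness and over bounded planar images of bounded variation. Outside a critical case no logarithm is lost on the H\"older classes (Corollary~\ref{cor:rates}).
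\item For $A=I$ and a fixed receptive field, the gradient domain needs exponentially fewer iterations than the image domain (Proposition~\ref{prop:image}).
\item Outside the critical case, the minimizer of the TV-regularized objective violates the oracle inequality for every fixed weight (Proposition~\ref{prop:tv}).
\end{itemize}

Enlarging a window until the data contradict it is Lepski's principle \cite{lepski}. Pointwise oracle inequalities and adaptive rates are classical for estimators built on it, in regression \cite{lms,gn}, deconvolution \cite{gold} and tomography \cite{cavalier}. An iterative relative is the method of \cite{ps}. The rates in Corollary~\ref{cor:rates} are also known, up to logarithms, for wavelet and multiscale estimators in white noise models \cite{donoho,munk}. What is new is that the PnP iteration has these properties, although it contains no selection rule and its denoisers are almost arbitrary. We know of no earlier result of this kind for a PnP scheme with bounded denoisers.

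\subsection*{Organization of the paper}

Section~\ref{sec:method} describes the algorithm and the assumptions. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusions} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{The Plug-and-Play method}\label{sec:method}

An image is a real function on $(\Z/N\Z)^d$, extended periodically to $\Z^d$. It has $n=N^d$ pixels. We write $B(x,R)=\{y\in\Z^d:\max_i|y_i-x_i|\le R\}$. Let $D$ be the forward difference gradient and $\Delta=D^TD$. The symbol of $\Delta$ is $\lambda(\xi)=\sum_i4\sin^2(\xi_i/2)$, which is comparable to $|\xi|^2$ on $[-\pi,\pi]^d$.

The feature extractor is $L=D^m$, the array of all differences of order $m\ge1$, so that $L^TL=\Delta^m$. The gradient corresponds to $m=1$. We denote by $|\cdot|$ the Euclidean norm at one pixel and by $\|\cdot\|_\infty$ its maximum over the pixels. As in \cite{source}, a denoiser $\Den_k$ receives an image and returns an estimate of its features. This includes denoisers that only see the features. The scheme is Algorithm~\ref{alg}.

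\begin{algorithm}
\caption{}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $L$, $v$, $u_1$, penalties $(\rho_k)$, denoisers $(\Den_k)$.
\FOR{$k=1,2,\dots$}
\STATE $t_{k+1}=\Den_k(u_k)$
\STATE $u_{k+1}=\arg\min_w\ \frac12\|Aw-v\|_2^2+\frac{\rho_k}{2}\|Lw-t_{k+1}\|_2^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We make four assumptions. They involve a tuning parameter $\vartheta$ and a small constant $c_0\in(0,1]$, both specified in Theorem~\ref{thm:main}.

\begin{enumerate}
\item\label{A1} \emph{Operator.} $A^TA$ is a periodic convolution. Its eigenvalues are the values on $(2\pi/N)\Z^d$ of a smooth, even, $2\pi$-periodic function $a$. For some $b\ge0$, all multi-indices $\gamma$ and all $\xi\in[-\pi,\pi]^d\setminus\{0\}$,
\[
a(\xi)\ge c_A(1+N|\xi|)^{-2b},\qquad
|\partial^\gamma a(\xi)|\le C_\gamma|\xi|^{-|\gamma|}(1+N|\xi|)^{-2b}.
\]
Moreover $\kappa:=m+b-d/2\ge0$. We put $\Lambda=1$ if $\kappa>0$, and $\Lambda=\log N$ in the \emph{critical case} $\kappa=0$.

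\item\label{A2} \emph{Penalties.} Define lengths $\ell_k$ by $\rho_k=\ell_k^{2m}(\ell_k/N)^{2b}$. There are $1<q_1\le q_2$ such that $1\le\ell_1\le q_2$ and $q_1\le\ell_{k+1}/\ell_k\le q_2$ for all $k$.

\item\label{A3} \emph{Bounded denoisers.} Put
\begin{equation}\label{eq:tau}
\nu(\ell)=\ell^{-d/2}(N/\ell)^b,\quad
\theta=\vartheta\sigma\sqrt{\Lambda\log N},\quad
\tau_k=\theta\,\ell_k^{-m}\nu(\ell_k).
\end{equation}
There is $M$ such that $\|\Den_k(w)-Lw\|_\infty\le M\tau_k$ for all $k$ and $w$.

\item\label{A4} \emph{Initialization.} Either $u_1=\uls:=(A^TA)^{-1}A^Tv$, or $\|u_1-u\|_\infty\le c_0\tau_1$.
\end{enumerate}

The quantity $\sigma\nu(\ell)$ is the order of the noise left in $\uls$ when only the frequencies below $1/\ell$ are kept. Boundedness alone cannot imply accuracy, since $\Den_k(w)=Lw$ is bounded. The next definition describes what the denoisers know. Fix an integer $r\ge0$.

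\begin{definition}[Recognized images]\label{def:rec}
A function $f:\Z^d\to\R$ is \emph{recognized at the pixel $y$} if, for all $k$ and all images $w$,
\[
\max_{B(y,r)}|Lw-Lf|\le\tau_k
\quad\Longrightarrow\quad
|\Den_k(w)(y)-Lf(y)|\le\frac{c_0\tau_k}{\log N}.
\]
The denoisers are \emph{flattening} if $f=0$ is recognized at every pixel. In that case, so is every polynomial of degree less than $m$.
\end{definition}

A constant is called \emph{structural} if it depends only on $d,m,b,q_1,q_2,M,r$ and the constants in Assumption~\ref{A1}.

\subsection{Implementation notes}

\emph{Operators.} A fixed, finitely supported point spread function whose transfer function does not vanish satisfies Assumption~\ref{A1} with $b=0$. This covers the Gaussian kernels used in \cite{source}. The symbols $a=(1+N^2\lambda)^{-b}$ describe operators whose width is a fixed fraction of the image. For $b=1/2$ we obtain a periodic model of full-angle tomography, whose normal operator has symbol proportional to $1/|\xi|$. In the plane $\kappa\ge0$ always holds, and the critical case is $m=1$, $b=0$.

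\emph{Parameters.} The schedule $\rho_k=k(1+\epsilon)^k$ satisfies Assumption~\ref{A2} when $m=1$ and $b=0$. For fixed $\sigma$ and bounded gray levels, the choice $u_1=0$ satisfies Assumption~\ref{A4} once $N$ is large. Formula \eqref{eq:tau} reads
\[
\tau_k\propto\rho_k^{-\frac12-\frac{d}{4(m+b)}}.
\]
For $d=2$, $m=1$, $b=0$ it gives $\tau_k=\theta/\rho_k$, which is the rule for the TV step in \cite{source}. Our assumption differs from theirs in two ways. Boundedness is required at each pixel, and a CNN must also be run at strength $\tau_k$, instead of a multiple of $\rho_k^{-1/2}$.

\emph{Denoisers.} Soft thresholding of $Lw$ at level $\tau_k$, which is the TV step when $m=1$, is bounded and flattening. The same holds for hard thresholding. Any network becomes bounded when its residual $\Den_k(w)-Lw$ is clipped at $M\tau_k$. If it is then followed by soft thresholding at $(M+1)\tau_k$, it is flattening and bounded with constant $2M+1$.

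A denoiser can recognize more than flat images. Take a dictionary of feature patches on $B(0,r)$ that are more than $2\tau_1$ apart in the maximum norm. Whenever a patch of $Lw$ is within $\tau_k$ of an entry, replace its central value by that of the entry. This denoiser is bounded, and it recognizes every image whose feature patches belong to the dictionary.

\emph{Hybrid schemes.} Two denoisers with the same $L$ and penalties $\rho_k',\rho_k''$, as in the GCNN-TV scheme of \cite{source}, amount to Algorithm~\ref{alg} with $\rho_k=\rho'_k+\rho''_k$ and the weighted average of the denoisers. The average is bounded if both are, and it recognizes whatever both recognize.

\section{Results and discussion}\label{sec:results}

\subsection{The error of the fixed point}

Let $\mathcal F(x,R)$ be the set of functions recognized at every pixel of $B(x,R)$. The bias of this window is
\begin{equation}\label{eq:omega}
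\omega_R(x)=\inf_{f\in\mathcal F(x,R)}\ \max_{0\le R'\le R}
\bigg(\frac{1}{\#B(x,R')}\sum_{y\in B(x,R')}|u(y)-f(y)|^2\bigg)^{1/2},
\end{equation}
with $\inf\emptyset=\infty$. It is nondecreasing in $R$. We write $\omega^0_R(x)$ for the same expression with $f$ ranging over the polynomials of degree less than $m$. For flattening denoisers $\omega_R\le\omega^0_R$, and $\omega_R^0(x)$ is at most the oscillation of $u$ on $B(x,R)$.

Assume $N\ge\max\{3,q_2\}$ and let $K$ be the last index with $\ell_K\le N$. Then $K=O(\log N)$.

\begin{theorem}[Pixelwise oracle inequality]\label{thm:main}
There are positive structural constants $c_0,\vartheta_0,C$ with the following property. Let Assumptions~\ref{A1}--\ref{A4} hold with $\vartheta\ge\vartheta_0$. On an event of probability at least $1-1/N$, which depends neither on $u$ nor on the denoisers, the iterates of Algorithm~\ref{alg} converge to an image $u^*$, and at every pixel $x$
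\begin{equation}\label{eq:oracle}
|u^*(x)-u(x)|\le C\Lambda^{p}\inf_{0<R\le N}
\Big\{\omega_R(x)+\vartheta\sigma\sqrt{\log N}\;\nu(R)\Big\},
\end{equation}
where $p=\frac32+\frac{2b+d}{6m}$. The same bound holds for every iterate $u_k$ with $k>K$.
\end{theorem}

Outside the critical case $\Lambda^p=1$. The term for a window does not depend on the image outside that window, although every least-squares step is global. For example, take $d=2$, $m=1$, a fixed invertible blur and flattening denoisers. If $u$ is constant on $B(x,R)$ with $R\le N$, the error at $x$ is at most $\sigma/R$ times a power of $\log N$, whatever the shape and contrast of the surrounding edges. Up to that factor, this is the error of averaging over the flat window as if it were known.

\subsection{Minimax rates}

For $s>0$, let $\mathcal H^s$ be the set of images $u(x)=U(x/N)$, where $U$ is $1$-periodic and its derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $1$. For $d=2$, let $\mathcal{BV}$ be the set of images with $\|u\|_\infty\le1$ and $\sum_x|Du(x)|\le N$. After scaling the gray levels, this class contains the piecewise constant images whose contours have total length $O(N)$.

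\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, let $\sigma=1$, fix $\vartheta\ge\vartheta_0$ and assume that the denoisers are flattening. On the same event the following bounds hold, with constants that may also depend on $\vartheta$ and $s$.
\begin{enumerate}
\item[(a)] If $0<s\le m$ and $u\in\mathcal H^s$, then
\[
\|u^*-u\|_\infty\le C\Lambda^p\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+2b+d}}.
\]
\item[(b)] If $d=2$ and $u\in\mathcal{BV}$, then
\[
\frac1n\|u^*-u\|_2^2\le C\Lambda^{2p}\Big(\frac{\log n}{n}\Big)^{\frac1{2b+2}},
\]
with an additional factor $\log n$ when $b=0$.
\end{enumerate}
Both bounds also hold for $u_k$, $k>K$. Conversely, let $N$ be large. Every estimator has, on some image of the class and with probability at least $c>0$, an error of at least $c(\log n/n)^{s/(2s+2b+d)}$ in (a) and at least $c\,n^{-1/(2b+2)}$ in (b).
\end{corollary}

The algorithm does not use $s$ or the variation of $u$. In the planar tomographic model the gradient gives $\kappa=1/2$, so (a) is optimal up to a constant for all $s\le1$ at once, and the rate in (b) is $(\log n/n)^{1/3}$. The corollary also bears on the choice of the feature extractor. Differences of order $m$ give adaptation up to smoothness $m$, and $m>d/2-b$ removes the factor $\Lambda$. In particular, second differences suffice for three-dimensional volumes.

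\subsection{Comparison with image-domain denoisers and with TV}

A CNN has a fixed receptive field. In the image domain, the penalty does not enlarge it.

\begin{proposition}\label{prop:image}
Let $A=I$, $\sigma=1$ and $u_1=v$. Run Algorithm~\ref{alg} with $L$ replaced by the identity and with any fixed penalties $\rho_k>0$. Suppose that $\Den_k(w)(x)$ is a measurable function of the values of $w$ on $B(x,r)$. For every $k$ there is a constant image with value in $[0,1]$ such that, with probability at least $1/7$,
\[
|u_{k+1}(x)-u(x)|\ge\tfrac12(2kr+1)^{-d/2}\quad\text{on at least $n/8$ pixels.}
\]
Suppose also that $\rho_k^{-1}+\sup_w\|\Den_k(w)-w\|_\infty\le N^{\beta}q^{-k}$ for all $k$, with fixed $\beta\ge0$ and $q>1$. Then the iterates converge. For large $N$, their limit has mean squared error at least $c(\log N)^{-d}$ on some constant image, with probability at least $1/7$.
\end{proposition}

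Thus, on $\mathcal{BV}$, local image-domain denoisers need $n^{1/4-o(1)}$ iterations to reach the mean squared error $n^{-1/2+o(1)}$, however they are trained. Pixelwise thresholding of the gradient reaches it in $O(\log n)$ iterations.

The next result compares the fixed point with exact minimization.

\begin{proposition}\label{prop:tv}
Let Assumption~\ref{A1} hold with $\kappa>0$, and let $N$ be even and large. Let $\hat u$ minimize $\frac12\|Aw-v\|_2^2+\mu\sum_x|Lw(x)|$, where $\mu\ge0$ depends neither on $u$ nor on $v$. Suppose that for every $u$, with probability greater than $1/2$,
\[
|\hat u(x)-u(x)|\le F\inf_{0<R\le N}\{\omega_R^0(x)+\sigma\nu(R)\}\quad\text{for all }x.
\]
Then $F\ge c\,N^{\kappa(b+d/2)/(m+2b)}$.
\end{proposition}

For TV in the planar tomographic model this gives $F\ge cN^{3/8}$. Algorithm~\ref{alg} with soft thresholding of the gradient achieves $F=O(\sqrt{\log N})$.

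\section{Conclusions}\label{sec:conclusions}

With a differential feature extractor, a geometric penalty makes HQS a multiscale estimator. Under Assumptions~\ref{A1}--\ref{A4}, boundedness protects what has been restored at fine scales, and recognition lets the averaging continue where the image allows it. This gives an error bound at every pixel without any objective function.

The analysis is restricted to periodic boundary conditions and elliptic operators of finite order. It does not cover few-view tomography or a Gaussian blur whose width grows with $N$. The constants depend on the conditioning of the blur and have not been optimized. We do not claim that the networks trained in \cite{source} satisfy our hypotheses without the clipping and thresholding described above.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}\label{sec:proofs}

In the proof of Theorem~\ref{thm:main}, $C$ and $c$ denote structural constants. Fix an integer $J\ge m+b+1$, and put
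\[
\varepsilon_k=\theta\nu(\ell_k)=\ell_k^m\tau_k,\qquad \delta_k=t_{k+1}-Lu_k .
\]
The sequences $\varepsilon_k$ and $\tau_k$ decrease geometrically, and consecutive terms are comparable. We have $\|\delta_k\|_\infty\le M\tau_k$ and
\begin{equation}\label{eq:rhotau}
\rho_k\tau_k=\theta N^{-b}\ell_k^{\kappa}.
\end{equation}
With $H_k=A^TA+\rho_kL^TL$, define
\[
G_k=H_k^{-1}A^TA,\quad S_k=\rho_kH_k^{-1}L^T,\quad Q_k=S_kL=I-G_k,\quad e_k=H_k^{-1}A^Te.
\]
The least-squares step is then
\begin{equation}\label{eq:step}
u_{k+1}=G_k\uls+S_kt_{k+1}=u+e_k+S_k(t_{k+1}-Lu).
\end{equation}

We use the same letter for a convolution, its symbol on $[-\pi,\pi]^d$ and its kernel on $\Z^d$. The kernels are summable, so these operators act on all bounded functions on $\Z^d$. On periodic functions this action agrees with the original one. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms of kernels, and $\|\cdot\|$ for the operator norm on periodic functions with the maximum norm.

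\subsection{The linear filters}

\begin{lemma}\label{lem:filters}
For all $k$, $\|G_k\|\le C$ and $\|S_k\|\le C\ell_k^m$. For $k\le K$, $\ell=\ell_k$, $i\in\{0,m\}$ and integers $s\ge0$,
\begin{gather}
\|D^iS_k\|_1\le C\ell^{m-i}\log N,\qquad
\|D^iG_k\|_2\le C\sqrt\Lambda\,\ell^{-i-d/2},\label{eq:norms}\\
|D^sS_k(y)|\le C_s\,\ell^{2m}|y|^{-d-m-s}\quad(y\ne0),\label{eq:tail}\\
\|(I+\ell^{2J}\Delta^J)^{-1}G_k^{-1}\|\le C.\label{eq:inverse}
\end{gather}
\end{lemma}

\begin{proof}
Let $\ell\ge1$ and $z=\ell|\xi|$. Say that a symbol $P$ has \emph{size} $\Phi(z)$ if $|\partial^\gamma P|\le C_\gamma|\xi|^{-|\gamma|}\Phi(z)$ for all $\gamma$. Here $\Phi$ will be a power or a minimum of two powers. Let $\phi$ be smooth, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Use the dyadic dilates of $\phi$ to split $P$ into smooth periodic pieces supported where $|\xi|\asymp2^{-j}$, $j\ge0$. By integration by parts, the kernel of the $j$th piece is at most
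\[
C_T\,\Phi(\ell2^{-j})\,2^{-jd}(1+2^{-j}|y|)^{-T}
\]
for every $T$. Summing over $j$ gives three facts:
\begin{itemize}
\item size $z^\alpha$ with $\alpha>0$ gives a kernel bounded by $C\ell^\alpha|y|^{-d-\alpha}$;
\item size $\min\{z,1/z\}$ gives $\|P\|_1\le C$;
\item size $\min\{z,1\}$ gives $\|P\|_1\le C\log(2\ell)$.
\end{itemize}
The same integration by parts shows that $\|\phi(\ell\,\cdot)\|_1\le C$.

Both $P=a$ and $P=\lambda$ satisfy $|\partial^\gamma P|\le C_\gamma|\xi|^{-|\gamma|}P$. This property passes to sums, products and quotients of positive functions. Let $\ell=\ell_k\le N$. Then
\[
\rho_k\lambda^m/a\asymp z^{2m}(\ell/N+z)^{2b}.
\]
Hence $Q_k$ has size $\min\{z^{2m},1\}$ and $G_k$ has size $\min\{1,z^{-2m-2b}\}$. Since $S_k=Q_k\lambda^{-m}L^T$ as symbols, $\ell^{s-m}D^sS_k$ has size $\min\{z^{s+m},z^{s-m}\}$. This proves \eqref{eq:tail}, the first bound in \eqref{eq:norms} and $\|S_k\|\le C\ell^m$. Parseval's identity gives
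\[
\|D^iG_k\|_2^2\le C\ell^{-2i-d}\Big(1+\int_1^{C\ell}z^{2i-4m-4b+d-1}\,dz\Big).
\]
As $2i-4m-4b+d\le-2\kappa$, the second bound in \eqref{eq:norms} follows.

Now let $P$ be either $G_k$ or $(1+\rho_k\lambda^m/a)/(1+\ell^{2J}\lambda^J)$. Then $P-1$ has size $z^2$ for $z\le1$, and $P$ has size $z^{-2}$ for $z\ge1/2$. So $P-\phi(\ell\,\cdot)$ has size $\min\{z,1/z\}$. This proves $\|G_k\|\le C$ and \eqref{eq:inverse}.

Finally let $\ell_k>N$, so that $\rho_k\ge N^{2m}$. Put $\phi_N=\phi(N\,\cdot)$. The symbols $(1-\phi_N)S_k$ and $\phi_N+(1-\phi_N)G_k$ agree with $S_k$ and $G_k$ on $(2\pi/N)\Z^d$, so they act in the same way on periodic functions. With $z=N|\xi|$, both $N^{-m}(1-\phi_N)S_k$ and $(1-\phi_N)G_k$ have size $\min\{z,1/z\}$. Thus $\|S_k\|\le CN^m\le C\ell_k^m$ and $\|G_k\|\le C$.
\end{proof}

\begin{lemma}\label{lem:noise}
Given $c_0\in(0,1]$, there is $\vartheta_0$ such that for $\vartheta\ge\vartheta_0$, with probability at least $1-1/N$,
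\begin{equation}\label{eq:event}
\|\uls-u\|_\infty\le c_0\tau_1,\quad
\|e_k\|_\infty\le\varepsilon_k,\quad
\|Le_k\|_\infty\le\tfrac12\tau_{k+1}\quad(k\le K).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\ell_k\le N$ and $i\in\{0,m\}$. The entries of $D^ie_k$ are centered Gaussian variables with variance at most
\[
\sigma^2N^{-d}\sum_\xi\frac{\lambda^ia}{(a+\rho_k\lambda^m)^2},
\]
where the sum is over the $n$ grid frequencies. Each term is at most
\[
C\ell^{-2i}(N/\ell)^{2b}\min\{1,(\ell|\xi|)^{-2m-2b}\}.
\]
There are $O((2^jN/\ell)^d)$ frequencies with $\ell|\xi|\le2^j$, and $O(\log N)$ values of $j\ge0$ are needed to cover them all. The variance is therefore at most
\[
C\sigma^2\ell^{-2i}\nu(\ell)^2\sum_j2^{-2j\kappa}\le C\Lambda\sigma^2\ell^{-2i}\nu(\ell)^2 .
\]
The entries of $\uls-u$ have variance at most $C\sigma^2N^{2b}$. Each threshold in \eqref{eq:event} is thus at least $c\,c_0\vartheta\sqrt{\log N}$ standard deviations. A union bound over $O(N^d\log N)$ variables completes the proof.
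\end{proof}

Until the end of the proof of Theorem~\ref{thm:main} we work on the event \eqref{eq:event}, and the argument is deterministic.

\subsection{Consequences of boundedness}

The next lemma says that the iterations from step $j$ on change the image by about $\varepsilon_j$. It also says that $u_j$ has this accuracy when it is viewed at resolution $\ell_j$.

\begin{lemma}\label{lem:bounded}
The iterates converge, and
\begin{equation}\label{eq:freeze}
\sup_{k\ge j}\|u_k-u_j\|_\infty\le C\Lambda\varepsilon_j\qquad(j\le K+1).
\end{equation}
For $j\le K$ there is an image $V_j$ such that
\begin{equation}\label{eq:weak}
u_j-u=(I+\ell_j^{2J}\Delta^J)V_j,\qquad\|V_j\|_\infty\le C\Lambda\varepsilon_j .
\end{equation}
The constants do not depend on $c_0$ or $\vartheta$.
\end{lemma}

\begin{proof}
Comparing symbols gives
\begin{equation}\label{eq:swap}
G_kS_i=\frac{\rho_i}{\rho_k}G_iS_k,\qquad G_kQ_i=\frac{\rho_i}{\rho_k}G_iQ_k .
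\end{equation}
Let $\Pi_{i,k}=Q_i\cdots Q_k$, with the empty product equal to $I$. We first bound these products uniformly. For $k>i$,
\[
\Pi_{i,k}=\Pi_{i,k-1}-\Pi_{i+1,k-1}\,G_kQ_i,
\]
and $\|G_kQ_i\|\le Cq_1^{-(k-i)}$ by \eqref{eq:swap} and Lemma~\ref{lem:filters}. Let $\pi_s$ be the supremum of $\|\Pi_{i,k}\|$ over the products with at most $s$ factors. Then $\pi_1\le C$ and $\pi_{s+1}\le(1+Cq_1^{-s})\pi_s$. Hence $\sup_s\pi_s\le C$.

Put $g_k=u_k-\uls$. By Assumption~\ref{A4} and \eqref{eq:event}, $\|g_1\|_\infty\le2\tau_1$. From \eqref{eq:step},
\[
g_{k+1}=Q_kg_k+S_k\delta_k,\qquad u_{k+1}-u_k=S_k\delta_k-G_kg_k .
\]
Set $\tilde\delta_1=\delta_1+Lg_1$ and $\tilde\delta_i=\delta_i$ for $i>1$, so that $\|\tilde\delta_i\|_\infty\le C\tau_i$. For $k\ge2$ the recursion gives $g_k=\sum_{i<k}\Pi_{i+1,k-1}S_i\tilde\delta_i$. By \eqref{eq:swap},
\[
G_kg_k=\sum_{i<k}\frac{\rho_i}{\rho_k}\,\Pi_{i+1,k-1}G_iS_k\tilde\delta_i .
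\]
Using $\|S_k\|\le C\ell_k^m$ and \eqref{eq:rhotau}, we obtain
\[
\|G_kg_k\|_\infty+\|u_{k+1}-u_k\|_\infty\le C\varepsilon_k\sum_{i\le k}(\ell_i/\ell_k)^\kappa .
\]
For $k=1$ this follows directly from the bound on $g_1$. The last sum is bounded if $\kappa>0$ and equals $k$ if $\kappa=0$. Since $\varepsilon_k$ decreases geometrically and $K=O(\log N)$, convergence and \eqref{eq:freeze} follow.

For $j\le K$, the image $G_j(u_j-u)=G_jg_j+e_j$ has maximum norm at most $C\Lambda\varepsilon_j$. Applying \eqref{eq:inverse} to it gives \eqref{eq:weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step shows that the region where the denoiser follows a recognized function shrinks by only about $\ell_j$ at iteration $j$, whatever happens outside it.

\begin{lemma}\label{lem:local}
There are structural constants $c_0,c_1\in(0,1]$ and $C_1\ge1$ with the following property. Put $W_k=C_1\Lambda^{1/(3m)}\ell_k$. If $k\le K$ and
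\begin{equation}\label{eq:quiet}
\omega_{W_k}(x)<c_1\Lambda^{-1/2}\,\theta\,\nu(W_k),
\end{equation}
then $|u_{k+1}(x)-u(x)|\le C\Lambda\varepsilon_k$.
\end{lemma}

\begin{proof}
Write $B(R)=B(x,R)$. Let $\Gamma=\Gamma_0\Lambda^{1/(3m)}$, where $\Gamma_0\ge2(r+m+2J)$ is chosen below. In this proof the constants $C$ do not depend on $c_0,c_1,\Gamma_0$ or $\vartheta$. Define
\[
R_{k+1}=0,\qquad R_j=R_{j+1}+4\Gamma\ell_j\quad(1\le j\le k).
\]
As $\sum_{j\le k}\ell_j\le C\ell_k$, taking $C_1$ to be a large multiple of $\Gamma_0$ ensures $R_1+r+m\le W_k$.

Choose $f\in\mathcal F(x,W_k)$ for which the maximum in \eqref{eq:omega} is below the right side of \eqref{eq:quiet}. Let $w$ equal $u-f$ on $B(W_k)$ and zero elsewhere on $\Z^d$. Then $|w(x)|\le\varepsilon_k$. Since $\ell_j^{d/2}\varepsilon_j=\theta(N/\ell_j)^b\ge\theta(N/W_k)^b$ for $j\le k$, we also have
\begin{equation}\label{eq:w}
\|w\|_2\le Cc_1\Lambda^{-1/2}\ell_j^{d/2}\varepsilon_j\qquad(j\le k).
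\end{equation}

We prove by induction on $j\le k$ that
\begin{equation}\label{eq:induction}
|Lu_j-Lf|\le\tau_j\quad\text{on }B(R_j+r).
\end{equation}
For $j=1$ the left side is at most $C(\|u_1-u\|_\infty+\|w\|_2)\le C(c_0+c_1)\tau_1$. So the claim holds if $c_0$ and $c_1$ are small.

Assume \eqref{eq:induction} for some $j\le k$, and write $\ell=\ell_j$. Definition~\ref{def:rec} gives
\begin{equation}\label{eq:near}
|t_{j+1}-Lf|\le c_0\tau_j/\log N\quad\text{on }B(R_j).
\end{equation}
Take a cutoff $\zeta:\Z^d\to[0,1]$ that equals $1$ on $B(R_{j+1}+3\Gamma\ell)$, vanishes outside $B(R_j)$ and satisfies $|D^s\zeta|\le C_s(\Gamma\ell)^{-s}$. On its support $Lu=Lf+Lw$. Hence \eqref{eq:step} and $G_j=I-S_jL$ give, on $B(W_k)$,
\begin{equation}\label{eq:split}
\begin{split}
u_{j+1}-f={}&e_j+G_jw+S_j\big[\zeta\,(t_{j+1}-Lf)\big]\\
&+S_j\big[(1-\zeta)(Lw+t_{j+1}-Lu)\big].
\end{split}
\end{equation}
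We apply $D^i$, with $i\in\{0,m\}$, and evaluate at $y\in B(R_{j+1}+r)$. By \eqref{eq:norms}, \eqref{eq:w} and \eqref{eq:near}, the second and third terms contribute at most $C(c_1+c_0)\ell^{-i}\varepsilon_j$.

For the fourth term, put $\psi(y')=(1-\zeta(y'))\,D^iS_j(y-y')$. Since $t_{j+1}-Lu=\delta_j+L(u_j-u)$, equation \eqref{eq:weak} shows that this term contributes
\begin{equation}\label{eq:far}
\sum_{y'\in\Z^d}\psi(y')\Big(Lw+\delta_j+L(I+\ell^{2J}\Delta^J)V_j\Big)(y').
\end{equation}
For $s\le m+2J$, the differences $D^s\psi$ vanish when $|y-y'|<\Gamma\ell$. Elsewhere, \eqref{eq:tail} and the discrete product rule give
\[
|D^s\psi(y')|\le C\ell^{2m}(\Gamma\ell)^{-s}|y-y'|^{-d-m-i}.
\]
It follows that
\[
\|D^s\psi\|_1\le C\ell^{2m}(\Gamma\ell)^{-m-i-s},\qquad
\|D^m\psi\|_2\le C\ell^{-i-d/2}.
\]
We may sum by parts in \eqref{eq:far}, because $\psi$ is summable and $w,V_j$ are bounded. Its modulus is then at most
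\begin{multline*}
C\Big(\|D^m\psi\|_2\|w\|_2+\|\psi\|_1\tau_j
+\big(\|D^m\psi\|_1+\ell^{2J}\|D^{m+2J}\psi\|_1\big)\Lambda\varepsilon_j\Big)\\
\le C\big(c_1+\Gamma^{-m-i}+\Lambda\Gamma^{-2m-i}\big)\ell^{-i}\varepsilon_j .
\end{multline*}
Altogether, on $B(R_{j+1}+r)$,
\begin{equation}\label{eq:onestep}
|D^i(u_{j+1}-f)|\le|D^ie_j|
+C\big(c_0+c_1+\Gamma^{-m-i}+\Lambda\Gamma^{-2m-i}\big)\ell^{-i}\varepsilon_j .
\end{equation}

For $i=m$, the right side is at most $\frac12\tau_{j+1}+C(c_0+c_1+\Gamma_0^{-1})\tau_j$. Since $\tau_j\le C\tau_{j+1}$, we can fix $c_0,c_1$ small and $\Gamma_0$ large so that it is at most $\tau_{j+1}$. This closes the induction.

Finally, \eqref{eq:onestep} with $j=k$ and $i=0$ gives $|u_{k+1}(x)-f(x)|\le C\Lambda\varepsilon_k$. Together with $|w(x)|\le\varepsilon_k$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0$ from Lemma~\ref{lem:local}, and then $\vartheta_0$ from Lemma~\ref{lem:noise}. The event \eqref{eq:event} involves neither $u$ nor the denoisers, and the iterates converge on it by Lemma~\ref{lem:bounded}.

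Fix $x$. Let $j$ be the largest index in $\{1,\dots,K\}$ that satisfies \eqref{eq:quiet}, and let $j=0$ if there is none. For every $k>K$,
\[
|u_k(x)-u(x)|\le C\Lambda\varepsilon_{j+1}\le C\Lambda^{p-1/2}\,\theta\,\nu(W_{j+1}).
\]
The first inequality follows from \eqref{eq:freeze}, combined with Lemma~\ref{lem:local} if $j\ge1$ and with $\|u_1-u\|_\infty\le\varepsilon_1$ if $j=0$. The second uses $\nu(\ell)\propto\ell^{-b-d/2}$.

Let $0<R\le N$. If $R\le W_{j+1}$, then $\nu(W_{j+1})\le\nu(R)$. Otherwise $\ell_{j+1}\le W_{j+1}<N$, so $j+1\le K$ and \eqref{eq:quiet} fails at $j+1$. By monotonicity of the bias, $\theta\nu(W_{j+1})\le C\sqrt\Lambda\,\omega_R(x)$. In both cases
\[
\theta\,\nu(W_{j+1})\le C\sqrt\Lambda\,\Big(\omega_R(x)+\vartheta\sigma\sqrt{\log N}\,\nu(R)\Big).
\]
This proves the bound for $u_k$. Letting $k\to\infty$ gives \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

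\emph{Upper bounds.} Put $h=R/N$ and $\epsilon=\sqrt{\log N/n}$. The noise term in \eqref{eq:oracle} is $\vartheta\epsilon h^{-b-d/2}$. In case (a), the Taylor polynomial of degree $\lceil s\rceil-1<m$ gives $\omega_R\le Ch^s$. The choice $h=\epsilon^{2/(2s+2b+d)}$ proves the bound.

In case (b), let $g(x)$ be $N$ times the supremum of the averages of $|Du|$ over the squares $B(x,R)$. The mean of $N|Du|$ is at most $1$. By the Hardy--Littlewood maximal inequality, $g>t$ on a fraction at most $C/t$ of the pixels. On a planar square $B$, the Sobolev--Poincar\'e inequality reads $\|u-\bar u_B\|_{\ell^2(B)}\le C\sum_B|Du|$, where $\bar u_B$ is the mean over $B$. Apply it to $B(x,R'),B(x,R'/2),\dots$ and sum the differences of consecutive means. This bounds the root mean square of $u-u(x)$ on $B(x,R')$ by $CR'g(x)/N$. Hence $\omega_R(x)\le\min\{1,Chg(x)\}$.

Let $E(x)=\inf_{0<h\le1}\{\omega_{hN}(x)+\epsilon h^{-b-1}\}$, so that $E\le2$. For $t\ge2\epsilon$ choose $h=(2\epsilon/t)^{1/(b+1)}$. Then $E(x)>t$ forces $g(x)>ct/h$, which happens on a fraction at most $Ch/t$ of the pixels. Therefore
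\[
\frac1n\sum_xE(x)^2\le4\epsilon^2+C\epsilon^{1/(b+1)}\int_{2\epsilon}^2t^{-1/(b+1)}\,dt .
\]
The integral is bounded for $b>0$ and is $O(\log n)$ for $b=0$.

\emph{Lower bounds.} We use the standard reduction to testing \cite[Theorem~2.5]{tsybakov}. Suppose that $Z+1\ge3$ images are pairwise at distance at least $2\delta$, and that the Kullback--Leibler divergence of each data law from the first is at most $(\log Z)/16$. Then every estimator has error at least $\delta$ on one of them, with probability at least an absolute constant.

Fix a nonzero $\chi\in C_c^\infty(\R^d)$, and put $\chi_\ell=\chi(\cdot/\ell)$ and $\psi_\ell=\ell^{2J}\Delta^J\chi_\ell$. There is $\ell_0$ such that, for $\ell\ge\ell_0$, the support of $\psi_\ell$ has diameter $O(\ell)$, $\|\psi_\ell\|_\infty\asymp1$ and $\|\psi_\ell\|_2^2\asymp\ell^d$. The same formula extends $\psi_\ell$ smoothly to $\R^d$, with derivatives of order $i$ bounded by $C_i\ell^{-i}$. Assumption~\ref{A1} gives
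\[
a\cdot(\ell^2\lambda)^{2J}\le C(\ell/N)^{2b}\big(1+(\ell^2\lambda)^{2J}\big).
\]
By Parseval's identity, a sum $\Psi$ of $T$ translates of $\psi_\ell$, spaced a large multiple of $\ell$ apart, satisfies
\begin{equation}\label{eq:kl}
\|A\Psi\|_2^2\le CT(\ell/N)^{2b}\ell^d .
\end{equation}

For (a), take $h=\ell/N=(\log n/n)^{1/(2s+2b+d)}$. Consider the zero image and $Z\asymp h^{-d}$ disjoint translates of $c'h^s\psi_\ell$. For small $c'$ they belong to $\mathcal H^s$. By \eqref{eq:kl}, the divergences are at most $Cc'^2\log n\le(\log Z)/16$. The mutual distances in the maximum norm are of order $h^s$, as required.

For (b), take $\ell=\ell_0N^{b/(b+1)}$ and $T=\lfloor N/\ell\rfloor$ translates of $c'\psi_\ell$, spaced as above. For small $c'$, all their partial sums belong to $\mathcal{BV}$. The Varshamov--Gilbert bound \cite[Lemma~2.9]{tsybakov} provides the empty sum and $Z\ge2^{T/8}$ others, any two of which differ in at least $T/8$ terms. By \eqref{eq:kl}, the divergences are at most $Cc'^2T\le(\log Z)/16$. The mutual mean squared distances are of order $T\ell^2/N^2\asymp n^{-1/(2b+2)}$. \qed

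\subsection{Proofs of the comparison results}

\begin{proof}[Proof of Proposition~\ref{prop:image}]
Here $u_{k+1}=(v+\rho_k\Den_k(u_k))/(1+\rho_k)$. So $u_{k+1}(x)$ depends on at most $(2kr+1)^d$ entries of $v$. Let $\delta=(2kr+1)^{-d/2}$ and consider the constant images $0$ and $\delta$. The two laws of those entries have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence the two probabilities of an error of at least $\delta/2$ at $x$ sum to at least $1/2$.

For one of the two images, the expected fraction of pixels with such an error is therefore at least $1/4$. As this fraction is at most $1$, it is at least $1/8$ with probability at least $1/7$.

Under the additional hypothesis, $\|u_{k+1}-v\|_\infty\le\|u_k-v\|_\infty+N^\beta q^{-k}$. Thus $\|u_k-v\|_\infty\le CN^\beta$, and
\[
\|u_{k+1}-u_k\|_\infty\le\rho_k^{-1}\|u_k-v\|_\infty+N^\beta q^{-k}\le CN^{2\beta}q^{-k}.
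\]
The limit exists and is within $1/N$ of $u_{k+1}$ for some deterministic $k=O(\log N)$. The first part, applied to this $k$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
The optimality condition is
\begin{equation}\label{eq:kkt}
A^Te-A^TA(\hat u-u)=\mu L^T\eta,\qquad\|\eta\|_\infty\le1,
\end{equation}
with $\eta=L\hat u/|L\hat u|$ wherever $L\hat u\ne0$.

First take $u=T\varphi$, where $\varphi(x)=(-1)^{x_1}$ and $T>0$. Since $\omega_R^0=0$ for $R<1$, the hypothesis gives $\|\hat u-u\|_\infty\le F\sigma N^b$ with probability greater than $1/2$. With positive probability this holds together with $\langle e,A\varphi\rangle\le0$. We have $|L\varphi|=2^m$ everywhere, so for large $T$ it follows that $\eta\cdot L\varphi\ge1$ at every pixel. Moreover $\varphi$ is an eigenvector of $A^TA$ with eigenvalue $O(N^{-2b})$. Pairing \eqref{eq:kkt} with $\varphi$ yields
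\[
\mu\le CF\sigma N^{-b}.
\]

Next take $u=0$. The choice $R=N$ gives $\|\hat u\|_2\le F\sigma$ with probability greater than $1/2$. Let $Z=\lceil N^{\kappa/(m+2b)}\rceil$, which is less than $N/4$ for large $N$. Let $\Pi$ be the orthogonal projection onto the frequencies $2\pi j/N$ with $Z\le\max_i|j_i|\le2Z$. There are at least $Z^d$ of them, and $a\asymp Z^{-2b}$ on them. Hence $\|\Pi\uls\|_2\ge c\sigma Z^{b+d/2}$ with probability at least $1/2$. On the intersection of the two events, we apply $\Pi(A^TA)^{-1}$ to \eqref{eq:kkt} and obtain
\begin{align*}
c\sigma Z^{b+d/2}&\le F\sigma+C\mu Z^{2b}(Z/N)^mN^{d/2}\\
&\le F\sigma\big(1+CZ^{m+2b}N^{-\kappa}\big)\le CF\sigma .
\end{align*}
This is the claimed bound on $F$.
\end{proof}

\end{document}
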